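\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
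\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Linear Quadratic Leader-follower Stochastic Differential Games: Necessary and Sufficient Conditions for Closed-Loop Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We consider a linear quadratic leader-follower game with deterministic coefficients, controlled diffusion and random inhomogeneous terms. The follower's cost is assumed to be uniformly convex. No sign, convexity or invertibility condition is imposed on the leader's data. We prove that the leader's Riccati equation is globally solvable once a non-real multiple of the identity is added to the control weight. The behaviour of this solution near the real axis determines the spectrum of the leader's Hessian and, with a linear backward equation, decides open-loop solvability. We then obtain necessary and sufficient conditions for closed-loop solvability, a problem left open by Li and Shi. Closed-loop solvability means here that one affine feedback law, with a deterministic square integrable gain, is satisfied by an optimal control for every initial state. Three choices of the feedback variable are covered. When the optimal control is unique, the conditions are explicit limits computed from the Riccati equation and from linear equations. In general, one of them asks for a suitable positive semidefinite solution of a linear matrix differential equation. Examples show that solvability of the real Riccati equation is not necessary. For constant coefficients, we also find all systems in which feedback of the state alone suffices, on short horizons, for all constant positive definite weights.

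\vspace{2mm}
\noindent{\bf Keywords:}\quad Leader-follower stochastic differential game, closed-loop solvability, Riccati equation, Weyl--Titchmarsh function, second moment equation

\section{Introduction}

We begin with notation. Fix $T>0$. The symbols $M^\top$, $M^*$, $M^\dagger$ and $|M|$ denote the transpose (without conjugation), the conjugate transpose, the pseudo-inverse and the Frobenius norm of a matrix. We write $(a;b)$ for the column with blocks $a,b$, and $e_1,\dots,e_n$ for the standard basis of $\R^n$. The spaces $L^p$ consist of deterministic functions on $[0,T]$. The letter $K$ denotes constants that may change from line to line.

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\F=\{\cF_t\}$. Let $L^2_{\cF_t}$ be the space of square integrable $\cF_t$-measurable variables. Let $L^2_\F$ and $L^2_\F(\Omega;L^1)$ be the spaces of progressively measurable processes with $\E\int_0^T|f|^2ds<\infty$ and $\E(\int_0^T|f|ds)^2<\infty$, respectively. The norm of $L^2_\F$ is $\|\cdot\|$.

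The state solves the {\it stochastic differential equation} (SDE)
\begin{equation}\label{state}
dx=[Ax+B_1u_1+B_2u_2+b]ds+[Cx+D_1u_1+D_2u_2+\sigma]dW,\qquad x(0)=x_0\in\R^n.
\end{equation}
Player $i=1,2$ chooses $u_i\in\cU_i=L^2_\F(0,T;\R^{m_i})$ and has the cost
\begin{equation}\label{cost}
\begin{aligned}
J_i(x_0;u_1,u_2)=\E\bigg\{&\int_0^T\bigg\langle
\begin{pmatrix}Q^i&S_1^{i\top}&S_2^{i\top}\\ S_1^i&R^i_{11}&R^i_{12}\\ S^i_2&R^{i\top}_{12}&R^i_{22}\end{pmatrix}
\begin{pmatrix}x\\u_1\\u_2\end{pmatrix}+2\begin{pmatrix}q^i\\ \rho^i_1\\ \rho^i_2\end{pmatrix},
\begin{pmatrix}x\\u_1\\u_2\end{pmatrix}\bigg\rangle ds\\
&+\langle G^ix(T)+2g^i,x(T)\rangle\bigg\}.
\end{aligned}
\end{equation}
Player 2, the leader, announces the process $u_2$. Player 1, the follower, answers with a minimizer $\bar u_1$ of $J_1(x_0;\cdot,u_2)$. The leader foresees this and minimizes $J_2(x_0;\bar u_1,u_2)$. This is the {\it linear quadratic} (LQ) {\it leader-follower stochastic differential game}.

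The hierarchical solution concept is due to Stackelberg \cite{St}. It was developed for dynamic games by Simaan and Cruz \cite{SC}, and for LQ stochastic games by Bagchi and Ba\c{s}ar \cite{BB}; see also Bensoussan et al. \cite{BCS}. Yong \cite{Yong} allowed the controls to enter the diffusion. He described the follower's answer by a {\it backward SDE} (BSDE) with solution $(\eta,\zeta)$. He represented the leader's control as a feedback of $x$ and a forward adjoint variable $p$, provided that a Riccati equation of order $2n$ is solvable. Solvability of such equations is still a hypothesis in recent work with indefinite weights, for example Chen and Shi \cite{CS}. It has been proved under sign conditions for forward-backward LQ problems by Hu et al. \cite{HJX}, and under uniform convexity-concavity for zero-sum games by Sun et al. \cite{SWW}. L\"u et al. \cite{LMW} study a different, time-consistent equilibrium, in which the follower responds to the leader's feedback law.

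For a single controller, Sun and Yong \cite{SY} and Sun et al. \cite{SLY} proved that closed-loop solvability is equivalent to regular solvability of a Riccati equation. The work closest to ours is that of Li and Shi \cite{LS}, who brought this notion to the game above. Their main result, \cite[Theorem 4.2]{LS}, asserts that closed-loop solvability of the leader's problem implies global solvability of Yong's equation. They leave sufficient conditions open. Their mean-field sequel \cite{LS2} again gives necessary conditions for the leader, together with a formula for the value.

The game differs from the one-player problem in that $p(0)=0$. Hence the optimal pair $(x,p)$ may stay in a proper subspace of $\R^{2n}$, and optimality then does not constrain the Riccati equation in the other directions. The proof in \cite{LS} lets the initial value of $(x,p)$ range over all of $\R^{2n}$. Example \ref{ex1} shows that the necessity statement fails for the game as posed. An exact criterion must therefore allow the real Riccati equation to have no solution.

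We give such a criterion, keeping $p(0)=0$. We use the integrability assumptions of \cite{LS} and assume that the follower's cost is uniformly convex. Nothing more is required of the leader's data. The results are as follows.
\begin{itemize}
\item[(i)] If $zI$ with $\im z>0$ is added to the leader's control weight, Yong's equation is always globally solvable (Theorem \ref{Tric}). Its solution determines the spectrum of the leader's Hessian (Theorem \ref{Tspec}). With a linear BSDE, it also determines open-loop solvability and, in the convex case, the value (Theorem \ref{Topen}).
\item[(ii)] The main result, Theorem \ref{Tmain}, gives necessary and sufficient conditions for closed-loop solvability. It covers the three feedback variables $x$, $(x,\eta)$ and $(x,p)$ that occur in \cite{LS}. The test is explicit when the optimal control is unique. Otherwise it involves a search among the solutions of a linear matrix equation. Corollary \ref{Creal} shows in what form \cite[Theorem 4.2]{LS} is true, and gives its converse under convexity.
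\item[(iii)] For constant coefficients, feedback of $x$ alone suffices on short horizons for all constant positive definite weights exactly when the follower has no influence, or the noise is uncontrolled with $C$ scalar (Theorem \ref{Trigid}).
\end{itemize}

Several ideas are borrowed. The non-real parameter and the disc inequality \eqref{disc} come from the Weyl--Titchmarsh theory of deterministic Hamiltonian systems \cite{HS,GT}. Peng \cite{Peng} used Riccati equations with a real parameter to find eigenvalues of stochastic Hamiltonian systems. The real perturbation $R+\eps I$ is used in \cite{SLY} to test open-loop solvability of convex problems. Semidefinite and moment formulations of stochastic control appear in \cite{YZZ,LGS}.

Section 2 collects three lemmas. Section 3 recalls the follower's solution. Section 4 treats the leader, Section 5 contains two examples, and Section 6 concludes.

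\section{Preliminaries}

The first lemma is standard; see \cite[Proposition 2.1]{SY}. It extends to complex data by separating real and imaginary parts.

\begin{mylem}\label{Lest}
Let $A\in L^1$, $C\in L^2$, $b\in L^2_\F(\Omega;L^1)$, $\sigma\in L^2_\F$, $\xi\in L^2_{\cF_t}$ and $g\in L^2_{\cF_T}$. On $[t,T]$, the equations
$$dX=(AX+b)ds+(CX+\sigma)dW,\quad X(t)=\xi;\qquad dY=-(AY+CZ+b)ds+ZdW,\quad Y(T)=g$$
have unique adapted solutions. Moreover,
$$\E\sup|X|^2+\E\sup|Y|^2+\|Z\|^2\le K\Big\{\E|\xi|^2+\E|g|^2+\E\Big(\int_t^T|b|ds\Big)^2+\|\sigma\|^2\Big\},$$
where $K$ depends only on the dimension, $\|A\|_{L^1}$ and $\|C\|_{L^2}$.
\end{mylem}

In the next lemma, and below, the scalar product $\langle\cdot,\cdot\rangle$ is extended to complex vectors bilinearly.

\begin{mylem}\label{Lquad}
Let $\cM$ be a bounded self-adjoint operator on a real Hilbert space, and let $h$ be a vector. Put $j(u)=\langle\cM u,u\rangle+2\langle h,u\rangle$, and $u_z=-(\cM+z)^{-1}h$ for $\im z>0$.

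(i) $j$ has a minimizer if and only if $\cM\ge0$ and $h$ lies in the range of $\cM$. The minimizers are then the solutions of $\cM u+h=0$.

(ii) The quantity $\eps^{-1}\im\langle h,u_{\ii\eps}\rangle=\|u_{\ii\eps}\|^2$ increases as $\eps\downarrow0$. It stays bounded if and only if $h$ lies in the range of $\cM$. In that case $u_{\ii\eps}$ converges strongly to the solution of $\cM u+h=0$ of least norm.

(iii) If $\cM\ge0$, then $\inf j=\lim_{\eps\downarrow0}\re\langle h,u_{\eps+\ii\eps}\rangle\in[-\infty,0]$.
\end{mylem}

{\it Proof.} Part (i) is elementary. Let $\mu$ be the spectral measure of $h$, and set $0^{-1}=\infty$. Then
$$\langle h,u_z\rangle=-\int\frac{d\mu(\lambda)}{\lambda+z},\qquad \|u_{\ii\eps}\|^2=\int\frac{d\mu(\lambda)}{\lambda^2+\eps^2}.$$
The vector $h$ is in the range exactly when $\int\lambda^{-2}d\mu<\infty$. So (ii) follows by monotone and dominated convergence. If $\cM\ge0$, then $\inf j=-\int\lambda^{-1}d\mu$. For $\lambda\ge0$, the function $\re(\lambda+\eps+\ii\eps)^{-1}$ lies in $[0,\lambda^{-1}]$ and tends to $\lambda^{-1}$. Fatou's lemma gives (iii). $\qquad\Box$

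\vspace{1mm}
The last lemma decides, from second moments, whether a process $u$ is a feedback of a process $y$ with a square integrable gain.

\begin{mylem}\label{Lreg}
For an integrable Hermitian function $M=\left(\begin{smallmatrix}M_{yy}&M_{yu}\\M_{uy}&M_{uu}\end{smallmatrix}\right)\ge0$ and $\delta>0$, put
$$\kappa^\delta(M)=\frac1\delta\int_0^T\tr\big[M_{uu}-M_{uy}(M_{yy}+\delta I)^{-1}M_{yu}\big]ds .$$
Then $\kappa^\delta$ is continuous for convergence in $L^1$, and $\kappa^\delta(M)$ increases to a limit $\kappa(M)\in[0,\infty]$ as $\delta\downarrow0$. For real $M$, we have $\kappa(M)<\infty$ if and only if some real $\Theta\in L^2$ satisfies
\begin{equation}\label{gain}
\Theta M_{yy}=M_{uy},\qquad \Theta M_{yu}=M_{uu}\qquad a.e.
\end{equation}
In that case $\Theta=M_{uy}M_{yy}^\dagger$ is such a function, and $\kappa(M)=\int_0^T|M_{uy}M_{yy}^\dagger|^2ds$.
\end{mylem}

{\it Proof.} The trace is continuous in $M$ and lies between $0$ and $\tr M_{uu}$. This gives the continuity. Put $\Theta_*=M_{uy}M_{yy}^\dagger$ and $\Delta=M_{uu}-\Theta_*M_{yu}\ge0$. Since $M_{uy}=\Theta_*M_{yy}$,
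$$\kappa^\delta(M)=\int_0^T\Big\{\delta^{-1}\tr\Delta+\tr\big[\Theta_*M_{yy}(M_{yy}+\delta I)^{-1}\Theta_*^*\big]\Big\}ds .$$
The second term increases to $|\Theta_*|^2$. So $\kappa(M)<\infty$ means that $\Delta=0$ and $\Theta_*\in L^2$, and then $\Theta_*$ satisfies \eqref{gain}. Conversely, \eqref{gain} gives $\Delta=0$ and $\Theta_*=\Theta M_{yy}M_{yy}^\dagger\in L^2$. $\qquad\Box$

\section{LQ problem of the follower}

The following assumptions are in force in the rest of the paper, for $i,j,k=1,2$.

\vspace{1mm}
\textbf{(H1)} $A\in L^1$; $B_i,C\in L^2$; $D_i\in L^\infty$; $b\in L^2_\F(\Omega;L^1)$; $\sigma\in L^2_\F$.

\textbf{(H2)} $Q^i\in L^1$; $S^i_j\in L^2$; $R^i_{jk}\in L^\infty$; $q^i\in L^2_\F(\Omega;L^1)$; $\rho^i_j\in L^2_\F$; $g^i\in L^2_{\cF_T}$. The matrices $Q^i$, $R^i_{jj}$ and $G^i$ are symmetric, and $G^i$ is constant.

\textbf{(H3)} With $\hat R=R^1_{11}+D_1^\top P^1D_1$ and $\hat S_j=B_j^\top P^1+D_j^\top P^1C+S^1_j$, the equation
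$$\dot P^1+P^1A+A^\top P^1+C^\top P^1C+Q^1-\hat S_1^\top\hat R^{-1}\hat S_1=0,\qquad P^1(T)=G^1$$
has a symmetric solution with $\hat R\ge\delta I$ for some $\delta>0$.

\vspace{1mm}
(H1) and (H2) are the assumptions of \cite{LS}. By \cite{SLY}, (H3) is equivalent to uniform convexity of $J_1$ in $u_1$. In \cite[Section 4]{LS}, $\hat R\ge0$ is assumed invertible; (H3) adds that the inverse is bounded. We fix everywhere bounded versions of the $L^\infty$ coefficients, and write $u$ for $u_2$.

Put $\hat R_{12}=R^1_{12}+D_1^\top P^1D_2$, $\hat\rho_1=\rho^1_1+D_1^\top P^1\sigma$, and
\begin{gather*}
\hat A=A-B_1\hat R^{-1}\hat S_1,\qquad \hat C=C-D_1\hat R^{-1}\hat S_1,\qquad \hat F_2=\hat S_2-\hat R_{12}^\top\hat R^{-1}\hat S_1,\\
\hat F_1=-B_1\hat R^{-1}B_1^\top,\qquad \hat B_1=-B_1\hat R^{-1}D_1^\top,\qquad \hat D_1=-D_1\hat R^{-1}D_1^\top,\\
\hat B_2=B_2-B_1\hat R^{-1}\hat R_{12},\qquad \hat D_2=D_2-D_1\hat R^{-1}\hat R_{12},\qquad \hat b=b-B_1\hat R^{-1}\hat\rho_1,\\
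\hat\sigma=\sigma-D_1\hat R^{-1}\hat\rho_1,\qquad \hat\beta=C^\top P^1\sigma+P^1b+q^1-\hat S_1^\top\hat R^{-1}\hat\rho_1 .
\end{gather*}
The next result is \cite[Theorem 3.1]{LS} under (H3); see also \cite{SLY}.

\begin{mypro}\label{Pf}
Let (H1)--(H3) hold. For every $x_0\in\R^n$ and $u\in\cU_2$, the follower has exactly one optimal control,
\begin{equation}\label{u1}
\bar u_1=-\hat R^{-1}\big(\hat S_1x+B_1^\top\eta+D_1^\top\zeta+\hat R_{12}u+\hat\rho_1\big),
\end{equation}
where
\begin{equation}\label{lstate}
\left\{\begin{aligned}
dx&=[\hat Ax+\hat F_1\eta+\hat B_1\zeta+\hat B_2u+\hat b]ds+[\hat Cx+\hat B_1^\top\eta+\hat D_1\zeta+\hat D_2u+\hat\sigma]dW,\\
d\eta&=-[\hat A^\top\eta+\hat C^\top\zeta+\hat F_2^\top u+\hat\beta]ds+\zeta dW,\qquad x(0)=x_0,\quad\eta(T)=g^1.
\end{aligned}\right.
\end{equation}
\end{mypro}

\section{LQ problem of the leader}

Insert \eqref{u1} into $J_2$, and call the result $\hat J(x_0;u)$. Its running cost is a quadratic polynomial in $a=(x;\eta;\zeta;u)$. We name its coefficients by writing it as
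$$\bigg\langle\begin{pmatrix}\hat Q_{11}&\hat Q_{12}^\top&\hat Q_{13}^\top&\hat K_1^\top\\ \hat Q_{12}&\hat Q_{22}&\hat Q_{23}^\top&\hat K_2^\top\\ \hat Q_{13}&\hat Q_{23}&\hat Q_{33}&\hat K_3^\top\\ \hat K_1&\hat K_2&\hat K_3&\hat R_2\end{pmatrix}a+2\begin{pmatrix}\hat q_1\\ \hat q_2\\ \hat q_3\\ \hat\rho\end{pmatrix},\ a\bigg\rangle+\hat l,$$
with a symmetric matrix.

\vspace{1mm}
\textbf{Problem (SLQ)$_l$.} For $x_0\in\R^n$, minimize $\hat J(x_0;u)$ over $u\in\cU_2$ subject to \eqref{lstate}.

\vspace{1mm}
The infimum is denoted by $V_2(x_0)$. The problem is {\it open-loop solvable at $x_0$} if the infimum is attained.

Let $(q,k)$ be the backward adjoint pair of $x$, and let $p$ be the forward adjoint variable of $\eta$. Following \cite{Yong,LS}, we put $X=(x;p)$, $Y=(q;\eta)$, $Z=(k;\zeta)$, and also $w=(Z;u)$. Define
\begin{gather*}
\cA=\begin{pmatrix}\hat A&0\\ \hat Q_{12}&\hat A\end{pmatrix},\quad
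\cF=\begin{pmatrix}0&\hat F_1\\ \hat F_1&\hat Q_{22}\end{pmatrix},\quad
\cB_1=\begin{pmatrix}0&\hat B_1\\ \hat B_1&\hat Q_{23}^\top\end{pmatrix},\quad
\cB_2=\begin{pmatrix}\hat B_2\\ \hat K_2^\top\end{pmatrix},\\
\cC_1=\begin{pmatrix}\hat C&0\\ \hat Q_{13}&\hat C\end{pmatrix},\quad
\cC_2=(\hat K_1,\hat F_2),\quad
\cD_1=\begin{pmatrix}0&\hat D_1\\ \hat D_1&\hat Q_{33}\end{pmatrix},\quad
\cD_2=\begin{pmatrix}\hat D_2\\ \hat K_3^\top\end{pmatrix},\\
\cB=(\cB_1,\cB_2),\quad \cC=(\cC_1;\cC_2),\quad
\cD^z=\begin{pmatrix}\cD_1&\cD_2\\ \cD_2^\top&\hat R_2+zI\end{pmatrix}\quad(z\in\mathbb C),\\
\cQ=\diag(\hat Q_{11},0),\quad\cG=\diag(G^2,0),\quad
\bb=(\hat b;\hat q_2),\quad\bbeta=(\hat q_1;\hat\beta),\\
f=(\hat\sigma;\hat q_3;\hat\rho),\quad\bg=(g^2;g^1),\quad X_0=(x_0;0).
\end{gather*}
Then $\cA,\cF,\cQ\in L^1$, $\cB,\cC\in L^2$, $\cD^z\in L^\infty$, $\bb,\bbeta\in L^2_\F(\Omega;L^1)$ and $f\in L^2_\F$. Consider on $[t,T]$ the system
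\begin{equation}\label{Sz}
\left\{\begin{aligned}
dX&=[\cA X+\cF Y+\cB w+\bb]ds+\Gamma dW,& X(t)&=\xi,\\
dY&=-[\cQ X+\cA^\top Y+\cC^\top w+\bbeta]ds+ZdW,& Y(T)&=\cG X(T)+\bg,\\
(\Gamma;0)&=\cC X+\cB^\top Y+\cD^zw+f .
\end{aligned}\right.
\end{equation}
Solutions are adapted, with $\E\sup(|X|^2+|Y|^2)<\infty$ and $w\in L^2_\F$. The system is {\it homogeneous} if $\bb,\bbeta,f,\bg$ are replaced by zero. The last $m_2$ rows of the third line read $r+zu=0$, where
$$r=\cC_2X+\cB_2^\top Y+\cD_2^\top Z+\hat R_2u+\hat\rho .$$

If we omit these rows and prescribe $u$, we obtain the {\it free system}, which consists of the state and adjoint equations. It can be solved successively for $(\eta,\zeta)$, $x$, $(q,k)$ and $p$. By Lemma \ref{Lest}, its solution and $r$ depend boundedly on $u$ and the data, uniformly in $t$.

In the homogeneous case we can therefore write $r=\cM_tu+\cL_t\xi$. Here $\cM_t$ is a bounded operator on $L^2_\F(t,T)$, and $\cL_t:L^2_{\cF_t}\to L^2_\F(t,T)$ is bounded. For two homogeneous free solutions, It\^o's formula gives
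\begin{equation}\label{green}
\E\big[Y(t)^\top X'(t)-X(t)^\top Y'(t)\big]=\E\int_t^T(u^\top r'-r^\top u')ds .
\end{equation}
Indeed, the drift of $Y^\top X'$ is $-u^\top r'$ plus an expression symmetric in the two solutions. It follows that $\cM_t$ is self-adjoint, and that
\begin{equation}\label{Yt}
Y(t)=P^\circ(t)\xi+\cL_t^*u .
\end{equation}
Here $P^\circ=\diag(\Pi,0)$ describes the solution with $u=0$, so that
$$\dot\Pi+\Pi\hat A+\hat A^\top\Pi+\hat C^\top\Pi\hat C+\hat Q_{11}=0,\qquad\Pi(T)=G^2.$$
Now take a homogeneous solution of \eqref{Sz}, and use its complex conjugate as the primed solution in \eqref{green}. This gives
\begin{equation}\label{im}
\im\E\big[\xi^*Y(t)\big]=(\im z)\|u\|^2 .
\end{equation}

Put $\cM=\cM_0$. For the game, that is, for $t=0$, $\xi=X_0$ and the given data, we have $r=\cM u+h(x_0)$ with $h$ affine. Let $(\delta x,\delta\eta)$ be a variation of the state. Applying It\^o's formula to $\langle q,\delta x\rangle-\langle p,\delta\eta\rangle$, as in \cite[Theorem 4.1]{LS}, shows that the gradient of $\hat J$ is $2r$. Hence
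\begin{equation}\label{quad}
\hat J(x_0;u)=\langle\cM u,u\rangle+2\langle h(x_0),u\rangle+\hat J(x_0;0).
\end{equation}
So $u$ is optimal if and only if $\cM\ge0$ and \eqref{Sz} holds with $z=0$. We call \eqref{Sz} with $t=0$ and $z=0$ the {\it optimality system}.

\begin{mydef}\label{def}
Let the signal $y$ be one of $x$, $(x;\eta)$ and $(x;p)$. Let $\Theta\in L^2$ be deterministic and $v\in\cU_2$. The pair $(\Theta,v)$ is a closed-loop optimal strategy with signal $y$ if, for every $x_0\in\R^n$, there is an optimal control $u$ that satisfies
$$u=\Theta y+v,$$
where $y$ is computed from the free system with control $u$. If such a pair exists, Problem (SLQ)$_l$ is closed-loop solvable with signal $y$.
\end{mydef}

\begin{Remark}\label{rdef}
The three signals are those of Definition 2.3, Definition 4.1 and Theorem 4.2 of \cite{LS}, in this order. For $y=(x;p)$, the closed-loop system in \cite[(4.26)--(4.27)]{LS} is the optimality system with $u=\Theta X+v$. If $\cM\ge0$, all its solutions are optimal. For the other two signals, \cite{LS} takes for granted that \eqref{lstate} with $u=\Theta y+v$ is uniquely solvable. Whenever it is, the two definitions agree, because every control is the outcome of a strategy with zero gain. We neither assume nor assert this uniqueness.
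\end{Remark}

We now introduce the Riccati equation. For a complex matrix $P=P^\top$ of order $2n$, put
\begin{gather*}
\tilde P=(I-P\cD_1)^{-1}P,\qquad\tilde R=\hat R_2+zI+\cD_2^\top\tilde P\cD_2,\qquad L=\cC+\cB^\top P,\\
\cW=\begin{pmatrix}\tilde P&0\\0&0\end{pmatrix}-\begin{pmatrix}\tilde P\cD_2\\ I\end{pmatrix}\tilde R^{-1}\big(\cD_2^\top\tilde P,\ I\big),
\end{gather*}
whenever the inverses exist. Then $\cW^\top=\cW$. For $\psi\in\mathbb C^{2n}$, write $\tilde\psi=(\psi;0)\in\mathbb C^{2n+m_2}$. Eliminating first $Z$ and then $u$ shows that the algebraic system
\begin{equation}\label{alg}
(\Gamma;0)=\cD^zw+a,\qquad Z=P\Gamma+\psi
\end{equation}
has the unique solution
\begin{equation}\label{algsol}
w=\tilde\psi+\cW(a+\cD^z\tilde\psi).
\end{equation}
The Riccati equation is
\begin{equation}\label{ric}
\dot P+P\cA+\cA^\top P+P\cF P+\cQ+L^\top\cW L=0,\qquad P(T)=\cG .
\end{equation}
For $z=0$ this is \cite[(4.29)]{LS}, after correcting a misprinted transpose in $\cB_1$. An absolutely continuous symmetric solution is {\it regular} if $(I-P\cD_1)^{-1}$ and $\tilde R^{-1}$ are essentially bounded. By Gronwall's inequality there is at most one regular solution.

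\begin{mylem}\label{Ldec}
Let $P$ be a regular solution of \eqref{ric} on $[t,T]$, for some $z\in\mathbb C$. Then \eqref{Sz} has a unique solution for arbitrary data. It satisfies
\begin{equation}\label{dec}
Y=PX+\varphi,\qquad w=\tilde\psi+\cW(LX+e),\qquad e:=\cB^\top\varphi+\cD^z\tilde\psi+f,
\end{equation}
where $(\varphi,\psi)$ solves the linear BSDE
\begin{equation}\label{bsde}
d\varphi=-\big[(\cA^\top+P\cF)\varphi+L^\top(\tilde\psi+\cW e)+P\bb+\bbeta\big]ds+\psi dW,\qquad\varphi(T)=\bg .
\end{equation}
In the homogeneous case, $u=\Theta_zX$ and $dX=\mathsf A_zXds+\mathsf C_zXdW$, where
$$\Theta_z=(0,I)\cW L,\qquad\mathsf A_z=\cA+\cF P+\cB\cW L,\qquad\mathsf C_z=(I,0)(I+\cD^z\cW)L .$$
\end{mylem}

{\it Proof.} Given a solution, put $\varphi=Y-PX$ and $\psi=Z-P\Gamma$. Then \eqref{alg} holds with $a=LX+\cB^\top\varphi+f$, and \eqref{algsol} gives \eqref{dec}. By \eqref{ric}, the drift of $\varphi$ is
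$$-[(\cA^\top+P\cF)\varphi+L^\top(w-\cW LX)+P\bb+\bbeta].$$
This is \eqref{bsde}. Conversely, solve \eqref{bsde}, and then solve the SDE for $X$ obtained by inserting \eqref{dec}. Lemma \ref{Lest} applies to both equations. The same computation then shows that \eqref{Sz} holds. $\qquad\Box$

\vspace{1mm}
For real $z$, a regular solution may not exist. Off the real axis it always does.

\begin{mythm}\label{Tric}
Let (H1)--(H3) hold and let $\eps=\im z>0$. Then \eqref{ric} has a unique regular solution $P_z$ on $[0,T]$. It satisfies $\im P_z\ge0$ and
$$|P_z|+|(I-P_z\cD_1)^{-1}|+|\tilde R^{-1}|\le K(1+\eps^{-1}),$$
with $K$ independent of $z$.
\end{mythm}

{\it Proof. Step 1: an invariant set.} Let $P$ be a regular solution on $[t,T]$, and let $\xi\in\mathbb C^{2n}$. Apply \eqref{im} and \eqref{Yt} to the homogeneous solution of Lemma \ref{Ldec}. We get $\xi^*(\im P(t))\xi=\eps\|u\|^2$ and $|(P(t)-P^\circ(t))\xi|\le K\|u\|$. Thus $P=P(t)$ and $P^\circ=P^\circ(t)$ satisfy
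\begin{equation}\label{disc}
|(P-P^\circ)\xi|^2\le K\eps^{-1}\,\xi^*(\im P)\xi,\qquad\xi\in\mathbb C^{2n}.
\end{equation}
Let $\mathfrak K$ be the set of symmetric matrices $P$ that satisfy \eqref{disc}, with this $K$, for some value $P^\circ$ of the function $P^\circ(\cdot)$. It contains $\cG$. Since $P^\circ$ is real, every $P\in\mathfrak K$ has $\im P\ge0$ and $|P-P^\circ|\le K\eps^{-1}$.

{\it Step 2: the inverses are bounded on $\mathfrak K$.} Let $P\in\mathfrak K$. Suppose that \eqref{alg} holds, with $\cD^z$ evaluated at an arbitrary time $s$. Put $d=|a|+|\psi|$. The first equation gives $\im(Z^*\Gamma)=\eps|u|^2+\im(w^*a)$. The second gives $\im(Z^*\Gamma)=-\Gamma^*(\im P)\Gamma+\im(\psi^*\Gamma)$. Since $|\Gamma|\le K|w|+|a|$,
\begin{equation}\label{s2}
\eps|u|^2+\Gamma^*(\im P)\Gamma\le K(|w|d+d^2).
\end{equation}
Next,
$$(I-P^\circ\cD_1)Z=(P-P^\circ)\Gamma+P^\circ\big(\cD_2u+(I,0)a\big)+\psi,\qquad I-P^\circ\cD_1=\begin{pmatrix}I&-\Pi\hat D_1\\0&I\end{pmatrix}.$$
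The last matrix has a bounded inverse. By \eqref{disc} and \eqref{s2},
$$|w|^2\le K\big(|u|^2+|(P-P^\circ)\Gamma|^2+d^2\big)\le K\eps^{-1}(|w|d+d^2)+Kd^2 .$$
Hence $|w|\le K(1+\eps^{-1})d$.

The same argument applies to the smaller system $\Gamma=\cD_1Z$, $Z=P\Gamma+\psi$. It gives $|Z|\le K(1+\eps^{-1})|(I-P\cD_1)Z|$ for every $Z$. Finally, for any $u$, system \eqref{alg} holds with $Z=\tilde P\cD_2u$, $\psi=0$ and $a=(0;-\tilde Ru)$. So $|u|\le K(1+\eps^{-1})|\tilde Ru|$.

{\it Step 3: continuation.} Fix $z$. By Step 2, both inverses are bounded, uniformly in $s$, on a neighbourhood of $\mathfrak K$ of fixed radius. On this neighbourhood the vector field of \eqref{ric} preserves symmetry. It is bounded and Lipschitz in $P$, with an integrable function of $s$ as the constant. By Carath\'eodory's theorem, a solution starting in $\mathfrak K$ at time $t$ extends to the left, as a regular solution, by a step independent of $t$. By Step 1 it stays in $\mathfrak K$. Finitely many steps lead from $T$ to $0$. $\qquad\Box$

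\vspace{1mm}
Write $\cW_z$ and $L_z$ for the matrices belonging to $P_z$, and put
$$\cN(z)=|P_z(0)|+\|\cW_z\|_{L^\infty}.$$
This function locates the spectrum of $\cM$. Note that it involves $P_z$ itself only at time $0$. Poles of $P_z(t)$ at later times need not belong to the spectrum, as Example \ref{ex1} illustrates.

\begin{mythm}\label{Tspec}
Let (H1)--(H3) hold and let $\lambda\in\R$. Then $\cM+\lambda$ has a bounded inverse if and only if $\liminf_{\eps\downarrow0}\cN(\lambda+\ii\eps)<\infty$. In particular, $\hat J$ is convex in $u$ if and only if
\begin{equation}\tag{C1}\label{C1}
\liminf_{\eps\downarrow0}\cN(\lambda+\ii\eps)<\infty\qquad\mbox{for every }\lambda>0 .
\end{equation}
It is uniformly convex if and only if the same holds for every $\lambda\ge0$.
\end{mythm}

{\it Proof.} Put $\varrho(z)=\|(\cM+z)^{-1}\|$. This is the reciprocal of the distance from $-z$ to the spectrum. It suffices to show that, for bounded $z$ with $\im z>0$, a bound on either of $\varrho(z)$ and $\cN(z)$ gives a bound on the other. We drop the index $z$.

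{\it Step 1: $\cN\le K(1+\varrho)$.} For $P(0)$ this follows from \eqref{Yt}, since $u=-(\cM+z)^{-1}\cL_0\xi$.

For $\cW$, solve \eqref{Sz} on $[0,T]$ with $f=a\mathbf 1_{[t,t+\tau]}$, where $a$ is a constant unit vector, and with all other data zero. The estimates for the free system give $\|w\|^2\le K(1+\varrho)^2\tau$. In \eqref{bsde} we have $\psi=0$ and $\sup|\varphi|^2\le K_z\tau$, where $K_z$ may depend on $z$. Lemma \ref{Lest} then gives $\E\sup|X|^2\le K_z\tau$. By \eqref{dec},
$$\E\int_t^{t+\tau}|w-\cW a|^2ds\le K_z\tau\int_t^{t+\tau}(|L|^2+|\cB|^2)ds=o(\tau).$$
Therefore $\tau^{-1}\int_t^{t+\tau}|\cW a|^2ds\le K(1+\varrho)^2+o(1)$. Lebesgue's differentiation theorem gives the bound on $\cW$.

{\it Step 2: a bound on $\cN$ gives a bound on $\varrho$.} In this step, $K$ may depend on bounds for $\cN(z)$ and $|z|$, but not on $\sup_t|P(t)|$. Solve \eqref{Sz} on $[0,T]$ with $f=(0;\rho)$, $\rho\in L^2_\F$, and with all other data zero. Then $u=-(\cM+z)^{-1}\rho$. The process $\Xi=(X;Y)$ satisfies
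\begin{equation}\label{Xi}
d\Xi=(\bA\Xi+\bB w)ds+(\bC\Xi+\bD w)dW,
\end{equation}
where
$$\bA=\begin{pmatrix}\cA&\cF\\-\cQ&-\cA^\top\end{pmatrix},\quad\bB=\begin{pmatrix}\cB\\-\cC^\top\end{pmatrix},\quad\bC=\begin{pmatrix}\cC_1&\cB_1^\top\\0&0\end{pmatrix},\quad\bD=\begin{pmatrix}\cD_1&\cD_2\\I&0\end{pmatrix}.$$
Put $\bH=(\cC,\cB^\top)$ and $\alpha=|\bA|+|\bH|^2\in L^1$.

Since $\im P\ge0$, the matrix $S=(P+\ii I)^{-1}$ has operator norm at most $1$. So $SP=PS=I-\ii S$ is bounded too. Multiplying \eqref{ric} by $S$ on both sides shows that $|\dot S|=|S\dot PS|\le K\alpha$. Thus
$$N=S(-P,I)=(\ii S-I,S)\qquad\mbox{satisfies}\qquad|N|\le K,\quad|\dot N|\le K\alpha .$$

Let $\nu=N\Xi=S(Y-PX)$. Its diffusion coefficient is $\chi=S(Z-P\Gamma)$. Define
$$\Xi'=(X';Y')=(X+\nu;\,Y-\ii\nu),\qquad\Gamma'=\Gamma+\chi,\qquad w'=(Z';u)=(Z-\ii\chi;\,u).$$
Then $Y'=PX'$ and $Z'=P\Gamma'$. Also,
$$(\Gamma';0)=\cD^zw'+\bH\Xi'+f',\qquad f'=f+(I+\ii\cD^z)\tilde\chi+\bH(\Xi-\Xi').$$
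By \eqref{algsol}, $w'=\cW(\bH\Xi'+f')$. Hence
\begin{equation}\label{west}
|w-\cW\bH\Xi'|\le K\big(|\rho|+|\chi|+\sqrt\alpha\,|\nu|\big).
\end{equation}
Because $Y'=PX'$, equation \eqref{ric} says that $\dot N\Xi'+N(\bA+\bB\cW\bH)\Xi'=0$. So the drift of $\nu$ equals
$$(\dot N+N\bA)(\Xi-\Xi')+N\bB(w-\cW\bH\Xi').$$
Its norm is at most $K\big(\alpha|\nu|+\sqrt\alpha(|\chi|+|\rho|)\big)$. Since $\nu(T)=0$, It\^o's formula for $|\nu|^2$ and Gronwall's inequality give
$$\sup_t\E|\nu(t)|^2+\|\chi\|^2\le K\|\rho\|^2 .$$

At time $0$ we have $X(0)=0$ and $Y(0)=(P(0)+\ii I)\nu(0)$. Thus $|\Xi(0)|\le K\|\rho\|$. By \eqref{west},
$$|w|\le K\big(\sqrt\alpha(|\Xi|+|\nu|)+|\chi|+|\rho|\big).$$
Apply It\^o's formula to $|\Xi|^2$ in \eqref{Xi}, and use Gronwall's inequality forward in time. This gives $\sup_t\E|\Xi(t)|^2\le K\|\rho\|^2$. Hence $\|u\|\le\|w\|\le K\|\rho\|$, that is, $\varrho\le K$. $\qquad\Box$

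\vspace{1mm}
Next we treat the inhomogeneous terms. Whenever $P_z$ exists, take $\varphi,\psi,e$ from Lemma \ref{Ldec} and define
\begin{equation}\label{Vz}
\begin{aligned}
V(x_0;z)={}&X_0^\top P_z(0)X_0+2\varphi(0)^\top X_0+\E\int_0^T\Big[\varphi^\top\cF\varphi+\psi^\top\cD_1\psi+2\varphi^\top\bb\\
&\qquad+2\tilde\psi^\top(\cB^\top\varphi+f)+e^\top\cW_ze+\hat l\,\Big]ds .
\end{aligned}
\end{equation}

\begin{mythm}\label{Topen}
Let (H1)--(H3) hold. Problem (SLQ)$_l$ is open-loop solvable at $x_0$ if and only if \eqref{C1} holds and
\begin{equation}\tag{C2}\label{C2}
\sup_{\eps>0}\ \eps^{-1}\im V(x_0;\ii\eps)<\infty .
\end{equation}
In that case the controls given by \eqref{dec} for $z=\ii\eps$ converge strongly, as $\eps\downarrow0$, to the optimal control of least norm. If \eqref{C1} holds, then $V_2(x_0)=\lim_{\eps\downarrow0}\re V(x_0;\eps+\ii\eps)$, where $-\infty$ is allowed.
\end{mythm}

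{\it Proof.} For real $u$, It\^o's formula for $\langle q,x\rangle-\langle p,\eta\rangle$ along the free system gives
$$\hat J(x_0;u)=\langle r,u\rangle+Y(0)^\top X_0+\E\big[\bg^\top X(T)\big]+\E\int_0^T\big[Y^\top\bb+X^\top\bbeta+w^\top f+\hat l\,\big]ds .$$
Both sides are polynomials in $u$, so the identity extends to complex $u$. Take the solution of \eqref{Sz}. Its control is $u_z=-(\cM+z)^{-1}h(x_0)$, and $r=-zu_z$. By \eqref{quad},
$$\hat J(x_0;u_z)-\langle r,u_z\rangle=\hat J(x_0;0)+\langle h(x_0),u_z\rangle .$$
On the other hand, It\^o's formula for $\varphi^\top X$ gives
\begin{align*}
\E\big[\bg^\top X(T)\big]=\varphi(0)^\top X_0+\E\int_0^T\Big[&-X^\top\big(L^\top\cW e+P\bb+\bbeta\big)+\varphi^\top\cF\varphi+\varphi^\top\bb\\
&+w^\top(e-f)+\tilde\psi^\top(\cB^\top\varphi+f)\Big]ds .
\end{align*}
Insert this into the first identity. Then use $Y=PX+\varphi$ and $w^\top e=\tilde\psi^\top e+(LX+e)^\top\cW e$. All terms containing $X$ under the integral cancel, and we obtain
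\begin{equation}\label{Vh}
V(x_0;z)=\hat J(x_0;0)+\langle h(x_0),u_z\rangle .
\end{equation}
The assertions now follow from Lemma \ref{Lquad} and Theorem \ref{Tspec}. $\qquad\Box$

\vspace{1mm}
It remains to decide when optimal controls are feedbacks. Put $U=(\Xi;w)=(x;p;q;\eta;k;\zeta;u)$. For a square matrix $M$ of the order of $U$, subscripts denote the corresponding blocks. A {\it moment solution} is an integrable real function $M=M^\top\ge0$ such that $M_{\Xi\Xi}$ is absolutely continuous and
\begin{equation}\label{mom}
\left\{\begin{aligned}
&\dot M_{\Xi\Xi}=(\bA,\bB)M(I,0)^\top+(I,0)M(\bA,\bB)^\top+(\bC,\bD)M(\bC,\bD)^\top,\\
&(\cC_2,\cB_2^\top,\cD_2^\top,\hat R_2)M=0\quad a.e.,\\
&M_{XX}(0)=\diag(I_n,0),\qquad(-\cG,I)M_{\Xi\Xi}(T)=0 .
\end{aligned}\right.
\end{equation}
This system is linear and deterministic. For a signal $y$, let $\kappa_y^\delta(M)$ and $\kappa_y(M)$ be the quantities of Lemma \ref{Lreg}, formed with the blocks of $y$ and $u$.

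A {\it basic solution} is a real matrix process $\mathbb U$ whose $j$-th column, $1\le j\le n$, solves the homogeneous optimality system with $X(0)=(e_j;0)$. Its blocks are written $\mathbb U_X$, $\mathbb U_y$, and so on. By It\^o's formula, $\E[\mathbb U\mathbb U^\top]$ is a moment solution. The following converse is enough for our purpose.

\begin{mylem}\label{Lreal}
For every moment solution $M$ there is a basic solution with $\E[\mathbb U\mathbb U^\top]\le M$ a.e.
\end{mylem}

{\it Proof.} Let $\Xi_0=M_{\Xi x}(0)$. Its first $2n$ rows are $(I_n;0)$. By Schur complements, $\Xi_0\Xi_0^\top\le M_{\Xi\Xi}(0)$.

Let $\Phi$ be the fundamental matrix of $d\Phi=\bA\Phi ds+\bC\Phi dW$, and let $\Upsilon=\E[\Phi\Phi^\top]$. This function is continuous and positive definite. For $\delta\in(0,1)$, the function $M^\delta=M+\delta\diag(\Upsilon,0)$ satisfies the first line of \eqref{mom}, and its block $\Sigma^\delta=M^\delta_{\Xi\Xi}$ is invertible. Put $G=(I;M_{w\Xi}(\Sigma^\delta)^{-1})$. Then $G\in L^2$, because $|M_{w\Xi}|^2\le\tr M_{\Xi\Xi}\tr M_{ww}$. Moreover,
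$$M^\delta=G\Sigma^\delta G^\top+\diag(0,\Delta),\qquad\Delta\ge0 .$$
With $A'=(\bA,\bB)G\in L^1$ and $C'=(\bC,\bD)G\in L^2$, we thus have
$$\dot\Sigma^\delta=A'\Sigma^\delta+\Sigma^\delta A'^\top+C'\Sigma^\delta C'^\top+\bD\Delta\bD^\top .$$

Solve $d\Xi^\delta=A'\Xi^\delta ds+C'\Xi^\delta dW$ with $\Xi^\delta(0)=\Xi_0$, and put $\mathbb U^\delta=(\Xi^\delta;w^\delta)=G\Xi^\delta$. The second moment of $\Xi^\delta$ solves the same Lyapunov equation without the last term, and from a smaller initial value. By comparison, $\E[\Xi^\delta\Xi^{\delta\top}]\le\Sigma^\delta$. Hence $\E[\mathbb U^\delta\mathbb U^{\delta\top}]\le M^\delta$.

In particular, $w^\delta$ is bounded in $L^2_\F$. Let $w$ be a weak limit along a sequence $\delta\downarrow0$, and let $\Xi$ solve \eqref{Xi} with $\Xi(0)=\Xi_0$. The solution of \eqref{Xi} is a continuous affine function of $w$. So $\Xi^\delta\to\Xi$ and $\Xi^\delta(T)\to\Xi(T)$ weakly. Put $\mathbb U=(\Xi;w)$. Weak lower semicontinuity gives
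$$\E\int_0^T|a^\top\mathbb U|^2ds\le\int_0^Ta^\top Ma\,ds$$
for every bounded measurable deterministic $a$. Therefore $\E[\mathbb U\mathbb U^\top]\le M$ a.e. In the same way, $\E[\Xi(T)\Xi(T)^\top]\le M_{\Xi\Xi}(T)$. The algebraic conditions in \eqref{mom} now force $r=0$ and $Y(T)=\cG X(T)$ in every column. $\qquad\Box$

\vspace{1mm}
The Riccati equation supplies a distinguished candidate for a moment solution. For $z=\ii\eps$, solve the Lyapunov equation
\begin{equation}\label{lyap}
\dot\Sigma_\eps=\mathsf A_z\Sigma_\eps+\Sigma_\eps\mathsf A_z^*+\mathsf C_z\Sigma_\eps\mathsf C_z^*,\qquad\Sigma_\eps(0)=\diag(I_n,0),
\end{equation}
and put
$$M_\eps=(I;P_z;\cW_zL_z)\,\Sigma_\eps\,(I;P_z;\cW_zL_z)^* .$$
We can now state the main result.

\begin{mythm}\label{Tmain}
Let (H1)--(H3) hold, and let $y$ be any of the three signals.

(i) Problem (SLQ)$_l$ is closed-loop solvable with signal $y$ if and only if \eqref{C1} holds, \eqref{C2} holds at $x_0=0$, and
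\begin{equation}\tag{C3}\label{C3}
\kappa_y(M)<\infty\qquad\mbox{for some moment solution }M .
\end{equation}
In that case the optimal gains are exactly the functions $\Theta\in L^2$ that satisfy \eqref{gain} for some moment solution. One may take $v=u^0-\Theta y^0$, where $u^0$ is an optimal control for $x_0=0$ and $y^0$ is its signal.

(ii) Suppose that \eqref{C1} holds, and that \eqref{C2} holds at $x_0=0,e_1,\dots,e_n$. (Both are necessary for closed-loop solvability.) Then $M_\eps$ converges in $L^1$, as $\eps\downarrow0$, to a moment solution $\bar M$. The condition
\begin{equation}\tag{C4}\label{C4}
\lim_{\delta\downarrow0}\lim_{\eps\downarrow0}\kappa_y^\delta(M_\eps)<\infty
\end{equation}
is sufficient for closed-loop solvability with signal $y$, and then $\bar M_{uy}\bar M_{yy}^\dagger$ is an optimal gain. If the leader's optimal control is unique, \eqref{C4} is also necessary. For $y=(x;p)$, it reads
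\begin{equation}\label{C4xp}
\lim_{\delta\downarrow0}\lim_{\eps\downarrow0}\int_0^T\tr\big[\Theta_{\ii\eps}\Sigma_\eps(\Sigma_\eps+\delta I)^{-1}\Theta_{\ii\eps}^*\big]ds<\infty .
\end{equation}
\end{mythm}

{\it Proof.} (i) Let $(\Theta,v)$ be closed-loop optimal. Then the problem is open-loop solvable everywhere. By Theorem \ref{Topen}, \eqref{C1} holds, and \eqref{C2} holds at every $x_0$. Take the optimal solutions of Definition \ref{def} for $x_0=e_1,\dots,e_n$, and subtract the one for $x_0=0$. The differences form a basic solution with $\mathbb U_u=\Theta\mathbb U_y$. Its second moment is a moment solution satisfying \eqref{gain}. Lemma \ref{Lreg} gives \eqref{C3}.

Conversely, assume the three conditions. By Lemma \ref{Lreg}, there are a moment solution $M$ and a function $\Theta\in L^2$ satisfying \eqref{gain}. Take any such pair, and let $\mathbb U$ be given by Lemma \ref{Lreal}. Then
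$$\E|\mathbb U_u-\Theta\mathbb U_y|^2\le\tr\big[M_{uu}-\Theta M_{yu}-M_{uy}\Theta^\top+\Theta M_{yy}\Theta^\top\big]=0\qquad a.e.$$
By Theorem \ref{Topen}, there is an optimal solution $U^0$ for $x_0=0$. The process $v=u^0-\Theta y^0$ belongs to $\cU_2$, because $\E\sup|y^0|^2<\infty$. For every $x_0$, the process $U^0+\mathbb Ux_0$ solves the optimality system with initial value $(x_0;0)$. Since $\cM\ge0$ by \eqref{C1}, its control is optimal. This control equals $\Theta y+v$.

(ii) Let $\mathbb U_\eps$ be the matrix whose $j$-th column solves the homogeneous system \eqref{Sz} with $z=\ii\eps$ and $X(0)=(e_j;0)$. By Lemma \ref{Ldec}, $\E[\mathbb U_\eps\mathbb U_\eps^*]=M_\eps$. The control in column $j$ is
$$-(\cM+\ii\eps)^{-1}\big(h(e_j)-h(0)\big).$$
By \eqref{C2}, \eqref{Vh} and Lemma \ref{Lquad}(ii), it converges strongly to a real solution of $\cM u+h(e_j)-h(0)=0$. The free system depends continuously on $u$. So $\mathbb U_\eps$ converges in $L^2_\F$ to a basic solution $\bar{\mathbb U}$, and $M_\eps\to\bar M=\E[\bar{\mathbb U}\bar{\mathbb U}^\top]$ in $L^1$.

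By Lemma \ref{Lreg}, the limit in \eqref{C4} is $\kappa_y(\bar M)$. Sufficiency and the formula for the gain follow from (i). If the optimal control is unique, then $\ker\cM=\{0\}$, so $\bar{\mathbb U}$ is the only basic solution. The first paragraph of the proof then shows that \eqref{C4} is necessary.

Finally, for $y=X$, the blocks $yy$, $uy$ and $uu$ of $M_\eps$ are $\Sigma_\eps$, $\Theta_{\ii\eps}\Sigma_\eps$ and $\Theta_{\ii\eps}\Sigma_\eps\Theta_{\ii\eps}^*$. The identity $\Sigma-\Sigma(\Sigma+\delta I)^{-1}\Sigma=\delta\Sigma(\Sigma+\delta I)^{-1}$ gives \eqref{C4xp}. $\qquad\Box$

\vspace{1mm}
Condition \eqref{C4xp} says that the Riccati gain must remain square integrable in the directions that the optimal process visits. No condition arises in the other directions. The relation to the real equation is as follows.

\begin{mycor}\label{Creal}
Let (H1)--(H3) hold, and let $y=(x;p)$.

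(i) Suppose that \eqref{ric} with $z=0$ has a regular solution on $[0,T]$. Then Problem (SLQ)$_l$ is closed-loop solvable if and only if \eqref{C1} holds. In that case $(\Theta_0,(0,I)\cW e)$ is a closed-loop optimal strategy, and $V_2(x_0)=V(x_0;0)$.

(ii) Let $\Theta$ be an optimal gain, let $\mathbb U$ be a basic solution with $\mathbb U_u=\Theta\mathbb U_X$, and put $\Sigma=\E[\mathbb U_X\mathbb U_X^\top]$. Then $P_{\ii\eps}(t)\Sigma(t)$ converges as $\eps\downarrow0$, for every $t$. On any interval on which $\Sigma$ is invertible, $P=\lim P_{\ii\eps}$ is real, symmetric and locally absolutely continuous. At almost every time of this interval at which $I-P\cD_1$ and $\tilde R$ (with $z=0$) are invertible, $P$ satisfies the differential equation in \eqref{ric} with $z=0$, and $\Theta=(0,I)\cW L$.
\end{mycor}

{\it Proof.} (i) For every $x_0$, Lemma \ref{Ldec} gives a solution of the optimality system with the stated feedback. It is optimal exactly when $\cM\ge0$. The computation leading to \eqref{Vh} is valid for $z=0$ and gives the value.

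(ii) Fix $t$ and a column $(X,Y,Z,u)$ of $\mathbb U$. On $[t,T]$ we have $\cM_tu+\cL_tX(t)=0$. Let $u_\eps$ be the control of the homogeneous system \eqref{Sz} with $z=\ii\eps$ and $\xi=X(t)$. By Lemma \ref{Lquad}(ii), $u_\eps\to u-u'$ strongly for some $u'\in\ker\cM_t$. By \eqref{Yt},
$$P_{\ii\eps}(t)X(t)=Y(t)+\cL_t^*(u_\eps-u)\to Y(t)-\cL_t^*u'\qquad\mbox{in }L^2_{\cF_t}.$$
So $P_{\ii\eps}(t)\Sigma(t)$ has a real limit.

Now let $\Sigma(t)$ be invertible. Summing \eqref{im} over the columns gives $\tr[\Sigma(t)\im P_{\ii\eps}(t)]=O(\eps)$. Hence $\im P_{\ii\eps}(t)=O(\eps)$. By \eqref{im} again, $(\cM_t+\ii\eps)^{-1}\cL_t\xi$ stays bounded for every real $\xi\in L^2_{\cF_t}$. Thus the range of $\cL_t$ lies in that of $\cM_t$, and $\cL_t^*u'=0$.

We conclude that $\mathbb U_Y=P\mathbb U_X$ on the interval. So $P=\E[\mathbb U_Y\mathbb U_X^\top]\Sigma^{-1}$ is locally absolutely continuous. Compare diffusions in $\mathbb U_Y=P\mathbb U_X$ and use \eqref{algsol}. This gives $\mathbb U_w=\cW L\mathbb U_X$ wherever the inverses exist. Comparing drifts then shows that the left side of \eqref{ric} annihilates $\mathbb U_X$. Multiply both relations by $\mathbb U_X^\top$, take expectations, and invert $\Sigma$. $\qquad\Box$

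\vspace{1mm}
The strategy in (i) is that of \cite[Theorem 4.2]{LS}, and (ii) is the form in which the necessity asserted there holds.

We close with the signal $x$, which is the one used in the definition of a closed-loop Stackelberg equilibrium in \cite[Definition 2.3]{LS}. Call the weights {\it standard} if they are constant, both block matrices in \eqref{cost} are positive definite, $G^1,G^2\ge0$, and the linear terms vanish.

\begin{mythm}\label{Trigid}
Let $A,B_i,C,D_i$ be constant, and let $b=\sigma=0$. The following are equivalent:

(i) For every choice of standard weights, Problem (SLQ)$_l$ is closed-loop solvable with signal $x$ for all sufficiently small $T$.

(ii) Either $B_1=D_1=0$, or $D_1=D_2=0$ and $C=cI$ for some $c\in\R$.
\end{mythm}

{\it Proof.} For standard weights, (H3) holds and $\hat J$ is uniformly convex. The leader's coefficients are smooth functions of $T-s$ and do not otherwise depend on $T$. At $s=T$ and $z=0$, the matrix $I-\cG\cD_1$ is invertible and $\tilde R=\hat R_2+\hat D_2^\top G^2\hat D_2>0$. So for small $T$ the real equation \eqref{ric} has a smooth regular solution. Write $\mathsf A=\mathsf A_0$ and $\mathsf C=\mathsf C_0$. The unique basic solution has control $\Theta_0\mathbb X$, where
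$$d\mathbb X=\mathsf A\mathbb Xds+\mathsf C\mathbb XdW,\qquad\mathbb X(0)=(I;0).$$
We must decide whether $\Theta_0\mathbb X=(\theta,0)\mathbb X$ for some $\theta\in L^2$.

(ii)$\Rightarrow$(i). If $B_1=D_1=0$, then $p=0$, and there is nothing to prove. In the other case, $\mathsf C=cI$. Thus $\mathbb X(s)=e^{cW(s)-c^2s/2}\Psi(s)$, where $\dot\Psi=\mathsf A\Psi$ and $\Psi(0)=(I;0)$. For small $T$, the upper block $\Psi_x$ is invertible on $[0,T]$. Take $\theta=\Theta_0\Psi\Psi_x^{-1}$.

(i)$\Rightarrow$(ii). Choose $G^i=0$, $R^i_{jj}=I$, $R^i_{12}=0$ and $S^1_1=0$. Let $S^1_2,S^2_1,S^2_2$ be arbitrary, and take $Q^i$ so large that the weights are standard. Indices $x$ and $p$ will denote blocks, and $\Theta_0=(\Theta_x,\Theta_p)$. As $T\downarrow0$, the values at $s=0$ tend to those obtained with $P^1=0$ and $P=0$:
\begin{equation}\label{lims}
\Theta_p\to-S^1_2,\qquad\mathsf A_{px}\to-B_1S^2_1,\qquad\mathsf C_{px}\to-D_1S^2_1,\qquad\mathsf C_{xx}\to C-D_2S^2_2 .
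\end{equation}

Suppose that $\gamma=\Theta_0-(\theta,0)$ annihilates $\mathbb X$. Near $s=0$, the matrix $\E[\mathbb X_x\mathbb X_x^\top]$ is invertible. So there $\theta=\Theta_0\E[\mathbb X\mathbb X_x^\top](\E[\mathbb X_x\mathbb X_x^\top])^{-1}$ has a smooth version, and $\gamma(0)=(0,\Theta_p(0))$. By It\^o's formula, if a smooth $\gamma$ annihilates $\mathbb X$, then so do $\gamma\mathsf C$ and $\dot\gamma+\gamma\mathsf A$. Apply these two operations in both orders and subtract. We find that $\gamma(\dot{\mathsf C}+\mathsf C\mathsf A-\mathsf A\mathsf C)$ annihilates $\mathbb X$ as well. At $s=0$ we therefore have
\begin{equation}\label{brk}
\Theta_p\mathsf C_{px}=0,\qquad\Theta_p(\dot{\mathsf C}+\mathsf C\mathsf A-\mathsf A\mathsf C)_{px}=0 .
\end{equation}
The first relation and \eqref{lims} give $S^1_2D_1S^2_1=0$ for all $S^1_2$ and $S^2_1$. Hence $D_1=0$.

The diffusion coefficient of $p$ is then $Cp$, so $\mathsf C_{px}\equiv0$ and $\mathsf C_{pp}\equiv C$. The second relation in \eqref{brk} becomes $\Theta_p(C\mathsf A_{px}-\mathsf A_{px}\mathsf C_{xx})=0$. Since $S^1_2$ is arbitrary, \eqref{lims} yields
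$$CB_1S^2_1=B_1S^2_1(C-D_2S^2_2)\qquad\mbox{for all }S^2_1,S^2_2 .$$
Suppose that $B_1a\ne0$ for some vector $a$. Take $S^2_1=a\xi^\top$ and $S^2_2=0$. Then $(CB_1a)\xi^\top=(B_1a)\xi^\top C$ for all $\xi\in\R^n$, which forces $C=cI$. It follows that $\xi^\top D_2S^2_2=0$ for all $\xi$ and $S^2_2$. So $D_2=0$. $\qquad\Box$

\section{Examples}

In both examples $n=2$, $u_1=(a;a')\in\R^2$, the leader's control $u$ is scalar, and
$$dx_1=a\,ds+a'dW,\qquad dx_2=cx_2dW,$$
with a constant $c$. The follower's cost is $J_1=\E\int_0^T(|u_1|^2+2\vartheta x_1u)ds$, where $\vartheta$ is a bounded function. Then $P^1=0$, and (H3) holds. The second components of $\eta$ and $p$ vanish, and we write $\eta,\zeta,p$ for the first components. By Proposition \ref{Pf},
$$a=-\eta,\qquad a'=-\zeta,\qquad d\eta=-\vartheta u\,ds+\zeta dW,\qquad\eta(T)=0 .$$

The first example shows that real Riccati solvability is not necessary for closed-loop solvability, and that uniform convexity is not sufficient.

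\begin{Example}\label{ex1}
Let $\vartheta=1$ and
$$J_2=\E\int_0^T\big(u^2+2x_2a+a^2+2sau+sa'^2\big)ds .$$
The last three terms equal $\eta^2-2s\eta u+s\zeta^2$. This is the drift of $s\eta^2$, so it contributes nothing. With $\mathcal I(s)=\int_0^sx_2d\tau$, we get $\hat J=\E\int_0^T(u^2-2\mathcal Iu)ds$. Hence $\cM=I$, and the unique optimal control is $u=\mathcal I$. The equation for $p$ and the stationarity condition are
\begin{equation}\label{exeq}
dp=(\eta-su-x_2)ds+s\zeta dW,\qquad u=s\eta-p .
\end{equation}

Suppose that $T\ge2$, and choose $t$ with $t(T-t)=1$. If the real equation \eqref{ric} had a regular solution, Lemma \ref{Ldec} would give a solution on $[t,T]$ with $x(t)=0$ and $p(t)=1$. Then $x_2=0$ and $d(s\eta-p)=0$, so $u$ is constant in time. It follows that $\eta(t)=(T-t)u$, and that $u=t(T-t)u-1=u-1$. This is impossible, so there is no regular solution.

{\it The case $c=0$.} Here $u=sx_2$. The problem is closed-loop solvable with each of the three signals, for every $T$. The closed-loop state equation is triangular and uniquely solvable. Thus, for $T\ge2$, the necessity statement of \cite[Theorem 4.2]{LS} fails.

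{\it The case $c\ne0$.} Along the optimal control,
$$\eta=(T-s)\mathcal I+\tfrac12(T-s)^2x_2,\qquad p=-\big(1-s(T-s)\big)\mathcal I+\tfrac12s(T-s)^2x_2 .$$
The initial state $e_1$ shows that the gain on $x_1$ must vanish. For the initial state $e_2$, the random variables $\mathcal I(s)$ and $x_2(s)$ are linearly independent when $s>0$. So no feedback of $x$ exists. With the signal $(x;\eta)$, the gain on $\eta$ must be $(T-s)^{-1}$, which is not in $L^2$. With the signal $(x;p)$, the gain on $p$ must be $-(1-s(T-s))^{-1}$. Hence the problem is closed-loop solvable with signal $(x;p)$ exactly when $T<2$, although $\cM=I$ for all $T$.
\end{Example}

The second example shows that uniqueness cannot be dropped from the necessity statement in Theorem \ref{Tmain}(ii).

\begin{Example}\label{ex2}
Let $T=2$, $c\ne0$, $\vartheta=\mathbf 1_{[1,2]}$ and $J_2=\E\int_0^1(a+x_2)^2ds$. A control is optimal exactly when $\eta=x_2$ on $[0,1]$, that is, when
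$$\E\Big[\int_1^2u\,ds\,\Big|\,\cF_1\Big]=x_2(1).$$
The feedback $u=x_2$ has this property. So the problem is closed-loop solvable with each signal.

The optimal control of least norm is $x_2(1)\mathbf 1_{[1,2]}$. Along it, $p=0$, and $\eta=(2-s)x_2(1)$ on $[1,2]$. As before, the gain on $x_1$ must vanish. Since $x_2(1)$ is not a deterministic multiple of $x_2(s)$ for $s>1$, this control is not a feedback of $x$ or of $(x;p)$. As a feedback of $(x;\eta)$, it needs the gain $(2-s)^{-1}\notin L^2$. Thus \eqref{C3} holds and \eqref{C4} fails for all three signals.

On $[1,2]$, system \eqref{Sz} gives $dp=0$ and $zu+p=0$. So $P_z(s)$ has the entry $-(2-s)/z$. This entry diverges as $z\to0$ for every $s\in[1,2)$, and not only at isolated times.
\end{Example}

\section{Concluding remarks}

Under (H1)--(H3), we have characterized closed-loop solvability of the leader's problem, in the sense of Definition \ref{def}, for all three signals. The criterion uses the leader's Riccati equation at non-real parameters, where it is always solvable, together with linear equations.

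Some restrictions remain. The conditions involve limits, and Example \ref{ex2} shows that the Riccati solution itself need not have one. Without uniqueness of the optimal control, \eqref{C3} is an existence condition, and the explicit test \eqref{C4} is only sufficient. For the signals $x$ and $(x;\eta)$, we have not studied uniqueness for the closed-loop state equation. Followers with a singular matrix $\hat R$, and games with random coefficients, are not covered.

\end{document}
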